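# A short proof of weak convergence in nonparametric quantile regression for twice censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volgushev and Dette (2013) proved Gaussian process limits for a product-limit estimate of a conditional distribution function from twice censored data, and for two quantile estimates derived from it. We give a short proof of this theorem. The left endpoint of the support, where the delta method fails, is handled by a deterministic inequality and a variance bound. The argument uses no martingales and no limit theorem for the Beran estimator on its maximal domain. It also shows that several of the original assumptions can be dropped, including the main integrability condition on the left censoring distribution. Separately, we shorten the proof of the result on the Beran estimator.

AMS Subject Classification: 62G08, 62N02, 62E20

Keywords and Phrases: quantile regression, twice censored data, product-limit estimate, weak convergence, Beran estimator

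## 1 Introduction

Conditional quantiles [see Koenker and Bassett (1978)] describe how a covariate acts on the whole distribution of a lifetime. Under right censoring they can be estimated by inverting the local Kaplan–Meier estimator of Beran (1981) [see Dabrowska (1987)]. Patilea and Rolin (2006) introduced a model with censoring from both sides which still admits an explicit product-limit estimate. Volgushev and Dette (2013), cited below as VD, added covariates to this model. Their main theorem is the weak convergence of the estimated distribution function, together with its consequence for quantiles [Theorems 3.8 and 3.10 of VD; we use the numbering of the arXiv version].

The estimate is built in two stages, the first of which estimates the distribution $F_L$ of the left censoring variable. This stage divides by the distribution function $H$ of the observations, which vanishes at the left end of its support. Both papers overcome the singularity by proving that the first stage converges weakly, in the supremum norm, up to the endpoint. Following Gill (1983) and Ying (1989), they reverse time, use martingale inequalities and estimate the position of the extreme observation. With covariates, VD also need the inequalities of van Zuijlen (1978) and a second martingale argument to bound the denominator of the second stage. Escobar-Bach and Van Keilegom (2019) also treat the Beran estimator up to the endpoint, but assume that the censoring distribution has an atom there, which removes the singularity. We know of no other proof of the theorem of VD.

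The present paper shows that uniform control of the first stage is unnecessary. Its error enters the second stage only through an integral with respect to a measure $dH_0\le dH$. By Fubini's theorem, this integration cancels the singular factor $1/H$. What remains is a weighted sum of independent variables, whose standard deviation is of the integrable order $H^{-1/2}$. The reduction is a deterministic inequality (Lemma B.2), proved by integration by parts.

Several ingredients are taken from earlier work. As in Patilea and Rolin (2006) and VD, we apply the delta method away from the endpoint. Lemma B.1 uses the factorization behind the inversion formulas of Patilea and Rolin. Lemma B.2 starts from a form of the Duhamel equation [see Gill and Johansen (1990)]. Weighting or integrating a Kaplan–Meier error to control it near the endpoint is familiar from Bitouzé, Laurent and Massart (1999) and Stute (1995).

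Section 2 recalls the estimates and Section 3 states the results. The proofs are in Appendix A, and the two deterministic lemmas are in Appendix B.

## 2 Model and estimates

Let $(T_i,L_i,R_i,X_i)$, $i=1,\dots,n$, be independent copies of $(T,L,R,X)$. Here $X\in\mathbb R^d$, and $T,L,R$ are nonnegative and independent given $X$. Put $S=\min(T,R)$. One observes $X$, $Y=\max(S,L)$ and
$$\delta=0\ \text{ if } L<T\le R,\qquad \delta=1\ \text{ if } L<R<T,\qquad \delta=2\ \text{ if } S\le L .$$
Write $F_T(\cdot|y)$, $F_L(\cdot|y)$, $F_R(\cdot|y)$, $F_S(\cdot|y)$ for the distribution functions given $X=y$, and set
$$H_k(t|y)=P(Y\le t,\delta=k\,|\,X=y),\qquad H=H_0+H_1+H_2 .$$
A point $x$ is fixed throughout, and the argument $y$ is omitted when $y=x$. We identify functions of bounded variation with their measures, write $\int_s^t$ for $\int_{(s,t]}$, and set $0/0=0$.

### 2.1 The conditional distribution function

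Conditional independence gives, at every value of the covariate,
$$H=F_LF_S,\qquad H_2(dt)=F_S(t)F_L(dt),\qquad H_0(dt)=F_L(t-)(1-F_R(t-))F_T(dt). \tag{2.1}$$
Let $D=F_L-H=F_L(1-F_S)$. Wherever $H(t)>0$ and $D(t-)>0$, respectively,
$$M(dt):=\frac{H_2(dt)}{H(t)}=\frac{F_L(dt)}{F_L(t)},\qquad \Lambda_T(dt):=\frac{H_0(dt)}{D(t-)}=\frac{F_T(dt)}{1-F_T(t-)} . \tag{2.2}$$
Given weights $W_i=W_i(x)$ that depend only on $X_1,\dots,X_n$, put
$$H_{k,n}(t)=\sum_iW_iI\{Y_i\le t,\delta_i=k\},\qquad H_n=H_{0,n}+H_{1,n}+H_{2,n}.$$
The two stages of the estimate are
$$M_n(dt)=\frac{H_{2,n}(dt)}{H_n(t)},\qquad F_{L,n}(t)=\prod_{s>t}(1-\Delta M_n(s)),\qquad D_n=F_{L,n}-H_n, \tag{2.3}$$
$$\Lambda_{T,n}(dt)=\frac{H_{0,n}(dt)}{D_n(t-)},\qquad F_{T,n}(t)=1-\prod_{s\le t}(1-\Delta\Lambda_{T,n}(s)). \tag{2.4}$$

### 2.2 Non-crossing quantile estimates

With $j_1=\min_iY_i$ and $j_2=\max_iY_i$, the quantile estimates of VD are
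$$\hat q(p)=j_1+\int_{j_1}^{j_2}I\{F_{T,n}(s)\le p\}\,ds,\qquad \hat q^{IP}(p)=\sup\{s:F^{IP}_{T,n}(s)\le p\}.$$
The function $F^{IP}_{T,n}$ is computed from (2.3) and (2.4) with new weights, the jumps of the increasing rearrangement of $H_n$ truncated to $[0,1]$. If the $W_i$ are nonnegative and sum to one, these operations change nothing and $F^{IP}_{T,n}=F_{T,n}$.

## 3 Main results

Put $r_n=\sqrt{nh^d}$, where $h$ is the bandwidth, and define
$$a=\inf\{t:H(t)>0\},\qquad t_{00}=\inf\{t:H_0(t)>0\}\ge a .$$
Let $U$ be a ball around $x$, and let $\nabla$ denote the gradient in the covariate at $x$. We keep the labels of VD, and a prime marks a weakened condition. The first conditions concern the weights.

* **(W1′)** With probability tending to one, the $W_i$ are nonnegative, sum to one, and vanish for $\|X_i-x\|>Ch$, where $C$ is a constant. Moreover,
$$w_n:=\max_iW_i=O_P(r_n^{-2}),\qquad \sup_t\Big\|\sum_iW_i(X_i-x)I\{Y_i\le t\}\Big\|=o_P(r_n^{-1}).$$
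* **(W2)** We have $r_n(H_{0,n}-H_0,H_{2,n}-H_2,H_n-H)\Rightarrow(G_0,G_2,G)$ in $D^3[0,\infty]$. The limit is a centered Gaussian process with continuous paths. For some $b=b(x)$ and $k=0,2$,
$$\begin{aligned}
\operatorname{Cov}(G_k(s),G_k(t))&=b\{H_k(s\wedge t)-H_k(s)H_k(t)\},\\
\operatorname{Cov}(G(s),G(t))&=b\{H(s\wedge t)-H(s)H(t)\},\\
\operatorname{Cov}(G_k(s),G(t))&=b\{H_k(s\wedge t)-H_k(s)H(t)\}.
\end{aligned}$$

Weak convergence always refers to the supremum norm [see Pollard (1984)]. For the distributions and the bandwidth we assume the following.

* **(D3)** $F_R$, $F_T$ and $F_L(\cdot|y)$, $y\in U$, have Lebesgue densities $f_R$, $f_T$ and $f_L(\cdot|y)$. We write $\lambda(t|y)=f_L(t|y)/F_L(t|y)$.
* **(D5′)** $\int_{t_{00}}^\infty\|\nabla\lambda(t)\|\,dt<\infty$.
* **(D6)** The second derivatives of $\lambda(t|y)$ in $y$ are bounded on $(t_{00},\infty)\times U$.
* **(D7)** The $H_k(t|y)$ are twice continuously differentiable in $y\in U$, with second derivatives bounded uniformly in $(t,y)$.
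* **(D11)** $\gamma:=\inf_{y\in U}F_L(\tau_{T,0}(y)|y)>0$, where $\tau_{T,0}(y)=\inf\{t:F_T(t|y)>0\}$.
* **(B1′)** $r_n\to\infty$ and $r_nh^2\to0$.

By (D11), $F_L\ge\gamma$ on the support of $F_T$. Hence $F_L(t_{00})>0$, and $1-F_T(t)=e^{-\Lambda_T(t)}$ whenever $F_S(t)<1$.

**Remark 3.1.** These conditions all follow from the hypotheses of Theorem 3.8 of VD. Normalizing the weights in their (W1) gives (W1′), and their condition $nh^{d+4}\log n\to0$ gives $r_nh^2\to0$. Under (W1), the process $r_n(H_n-H)$ has jumps of order at least $1/r_n$. Its limit is continuous, so $r_n\to\infty$.

Their conditions (D8)–(D10) are not needed. Neither is, except in Section 3.3, their integrability condition
$$\int_{t_{00}}^\infty\frac{\lambda(t)}{H(t)}\,dt<\infty. \tag{D4}$$

The smoothness assumptions serve to bound the bias.

**Lemma 3.2.** *Assume the conditions listed above and let $t_{00}<\tau<\infty$. Let $\nu_n$ be the total variation measure of $\sum_iW_iH_2(\cdot|X_i)-H_2$, restricted to $(t_{00},\tau]$. Then its total mass $\beta_n$ is $o_P(r_n^{-1})$.*

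### 3.1 Weak convergence of the distribution estimate

For $t>a$ define
$$G_M(t)=\int_t^\infty\frac{dG_2}{H}-\int_t^\infty\frac{G}{H^2}\,dH_2,\qquad G_3(t)=-F_L(t)G_M(t). \tag{3.1}$$
Both $H_0$ and $G_0$ vanish on $[0,t_{00}]$. We set $V=0$ there, and
$$V(t)=\int_{t_{00}}^t\frac{dG_0}{D}-\int_{t_{00}}^t\frac{G_3-G}{D^2}\,dH_0\qquad(t>t_{00}). \tag{3.2}$$
Integrals with respect to $G_0$ and $G_2$ are understood by parts.

**Theorem 3.3.** *Assume (W1′), (W2), (D3), (D5′), (D6), (D7), (D11) and (B1′). Let $\tau>t_{00}$ satisfy $F_S(\tau)<1$. Then $V$ is a centered Gaussian process with continuous paths on $[0,\tau]$, and in $D[0,\tau]$*
$$r_n(\Lambda_{T,n}-\Lambda_T)\Rightarrow V,\qquad r_n(F_{T,n}-F_T)\Rightarrow W:=(1-F_T)V .$$

**Remark 3.4.** (a) In VD, $G_3$ is also the limit of $r_n(F_{L,n}-F_L)$, but its formula is printed without the minus sign. To check the sign, take $S=0$. Then $F_{L,n}=H_n$ and $G_M=-G/H$.

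(b) Dropping (D4) admits quite ordinary models. Let $L$ be uniform on $[0,2]$ and $T,R$ uniform on $[1,3]$, all independent of $X$. Our conditions on the distributions hold, but $\lambda(t)/H(t)$ is of order $1/(t-1)$ near $t_{00}=1$.

### 3.2 Weak convergence of the quantile estimates

**Theorem 3.5.** *Assume the conditions of Theorem 3.3, and let $q=F_T^{-1}$ and $0<p_1<p_2<1$. Suppose that $F_S(q(p_2))<1$ and that $f_T$ is positive and continuous in a neighborhood of $[q(p_1),q(p_2)]$. Then $r_n(\hat q-q)$ and $r_n(\hat q^{IP}-q)$ both converge weakly in $D[p_1,p_2]$ to*
$$Z=-\frac{W\circ q}{f_T\circ q}.$$

This is Theorem 3.10 of VD, with the density condition written as their proof uses it. Positivity refers to the quantiles rather than their levels, and continuity is implicit there. At a jump of the density, even an ordinary sample quantile has a non-Gaussian limit.

### 3.3 The Beran estimator

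The limit theorem for the first stage, on which the proof of VD rests, plays no part in our proofs of Theorems 3.3 and 3.5. We include it because it is useful in itself and also has a short proof.

**Theorem 3.6.** *Assume (W1′), (W2), (D3), (D6), (B1′) and*
$$\int_{t_{00}}^\infty\frac{\lambda(t)+\|\nabla\lambda(t)\|}{H(t)}\,dt<\infty. \tag{3.3}$$
*Then $G_M$ extends continuously to $t_{00}$ and has covariance $b\int_{s\vee t}^\infty dM/H$. In $D[t_{00},\infty]$, and jointly with (W2),*
$$r_n(M_n-M)((\cdot,\infty))\Rightarrow G_M,\qquad r_n(F_{L,n}-F_L)\Rightarrow G_3 .$$

Condition (3.3) combines (D4) and (D5) of VD, so this contains their Theorem 3.6. The proof involves only the pair $(L,S)$ and does not use nonnegativity. For right censored data $(\min(T,R),I\{T\le R\})$ it therefore applies with $(L,S)$ replaced by $(-T,-R)$ and $t_{00}=a=-t_0$. Here $t_0$ is the right endpoint of the conditional support of $\min(T,R)$. The Beran estimator is then $1-F_{L,n}((-t)-)$, and we obtain its weak convergence on $[0,t_0]$. This is Theorem 3.11 of VD, without their conditions (R5) and (R6).

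## A Appendix: Proofs

We work on the event described in the first sentence of (W1′). It depends only on the covariates, and its probability tends to one. We write $E_X$ for expectation given $X_1,\dots,X_n$, and $C$ for constants that do not depend on $n$, $t$ or $\sigma$. Random variables $Z_n(\sigma)$ are called *negligible* if
$$\lim_{\sigma\downarrow a}\limsup_{n\to\infty}P(|Z_n(\sigma)|>\eta)=0\qquad\text{for all }\eta>0 .$$
We use two standard tools, which are also used by VD.

**(T1)** *Delta method* [van der Vaart and Wellner (1996), Theorem 3.9.4, Lemmas 3.9.17 and 3.9.30]. Consider càdlàg functions $f,g$ on a compact interval $[s,s']$ of the extended line, with the variation of $g$ bounded by a fixed constant. The maps
$$(f,g)\mapsto\int_s^{\cdot}\frac{dg}{f},\qquad g\mapsto\prod_{(s,\cdot]}(1-dg)$$
are Hadamard differentiable at continuous $f,g$ of bounded variation with $\inf f>0$. Their derivatives are
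$$(\phi,\psi)\mapsto\int_s^\cdot\frac{d\psi}{f}-\int_s^\cdot\frac{\phi}{f^2}\,dg,\qquad \psi\mapsto-e^{-(g(\cdot)-g(s))}(\psi(\cdot)-\psi(s)).$$
Thus the maps are continuous at such points, and weak limits at rate $r_n$ are transformed by the derivatives. The same holds with time reversed, or with left limits in the integrand.

**(T2)** *Approximation* [Pollard (1984), p. 70]. Let $\xi$ have continuous paths. Suppose that $\xi_n^\sigma\Rightarrow\xi^\sigma$ for each $\sigma$, that $\|\xi^\sigma-\xi\|_\infty\to0$ in probability as $\sigma\downarrow a$, and that $\|\xi_n-\xi_n^\sigma\|_\infty$ is negligible. Then $\xi_n\Rightarrow\xi$.

The cancellation mentioned in the Introduction is the following. For every finite measure $\mu\ge0$ on $(a,\sigma]$, Fubini's theorem gives
$$\int_a^\sigma\Big(\int_t^\sigma\frac{d\mu}{H}\Big)H_0(dt)=\int_a^\sigma\frac{H_0}{H}\,d\mu\le\mu((a,\sigma]). \tag{A.1}$$

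**Proof of Lemma 3.2.** Put $z=y-x$. By (D7) and (D6),
$$H_k(t|y)=H_k(t)+z'\nabla H_k(t)+O(\|z\|^2),\qquad \lambda(t|y)=\lambda(t)+z'\nabla\lambda(t)+O(\|z\|^2), \tag{A.2}$$
uniformly in $t\ge0$ and in $t>t_{00}$, respectively. Since $0\le H_k\le1$, the first expansion at fixed values of $z$ shows that $\nabla H_k$ is bounded in $t$.

Let $m=1+\lambda+\|\nabla\lambda\|$. This function is integrable on $(t_{00},\tau]$, by (D5′) and because $\int_{t_{00}}^\infty\lambda\,dt=-\log F_L(t_{00})<\infty$. By (2.1) and (A.2), the density of $H_2(\cdot|y)$ on this interval is
$$H(t|y)\lambda(t|y)=H(t)\lambda(t)+z'g(t)+O(\|z\|^2m(t)),\qquad\text{with }\|g\|\le Cm .$$
Averaging over $y=X_i$ gives $\beta_n\le C\|\sum_iW_i(X_i-x)\|+Ch^2=o_P(r_n^{-1})$. $\square$

**Proof of Theorem 3.3.** Put $V_n=r_n(\Lambda_{T,n}-\Lambda_T)$ and $c=F_L(a)$.

*Step 1: reduction to the endpoint.* Fix $\sigma\in(a,\tau)$. We have $H\ge H(\sigma)>0$ on $[\sigma,\infty]$. So (W2) and (T1) give, jointly with (W2),
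$$r_n(M_n-M)((\cdot,\infty))\Rightarrow G_M,\qquad r_n(F_{L,n}-F_L)\Rightarrow G_3\qquad\text{in }D[\sigma,\infty]. \tag{A.3}$$
On $[\sigma,\tau]$ we have $D\ge F_L(\sigma)(1-F_S(\tau))>0$. Another application of (T1) gives
$$V_n(\cdot\vee\sigma)-V_n(\sigma)\Rightarrow V(\cdot\vee\sigma)-V(\sigma)\qquad\text{in }D[0,\tau]. \tag{A.4}$$

To see that $V$ is well defined, let $t>a$ and $\ell=-\log F_L(t)=\int_t^\infty dH_2/H$. The first integral in (3.1) has variance at most $b\int_t^\infty dH_2/H^2\le b\ell/H(t)$. For the second we use $E|G|\le\sqrt{bH}$. Together,
$$E|G_3(t)|\le e^{-\ell}(\sqrt\ell+\ell)\sqrt{b/H(t)}\le\sqrt{b/H(t)} . \tag{A.5}$$
Since $\int H^{-1/2}dH_0\le2$, the process $G_3$ is almost surely $H_0$-integrable. Also, $D$ is bounded away from zero on $[t_{00},\tau]$. Hence $V$ is continuous. It is the uniform limit as $\sigma\downarrow a$ of the right-hand side of (A.4), so it is centered Gaussian.

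By (T2), $V_n\Rightarrow V$ follows once we show that
$$\sup_{t\le\sigma}|V_n(t)|\quad\text{is negligible.} \tag{A.6}$$
The assertion for $F_{T,n}$ then follows from (T1), because $\Lambda_{T,n}$ is nondecreasing by Lemma B.1.

*Step 2: the case $c=0$.* Take $\sigma>a$ with $F_L(\sigma)<\gamma$. By (A.2), $H_k(\cdot|y)\to H_k$ uniformly as $y\to x$. Since $H(\sigma)>0$, (2.2) and the continuity in (T1) give $F_L(\sigma|y)\to F_L(\sigma)$. For $y$ near $x$ we thus have $F_L(\sigma|y)<\gamma$, and (D11) forces $F_T(\sigma|y)=0$.

Consequently, for large $n$, almost surely no observation with positive weight has $T_i\le\sigma$. Both $\Lambda_{T,n}$ and $\Lambda_T$ then vanish on $[0,\sigma]$, and (A.6) holds.

*Step 3: the case $c>0$.* Take $\sigma\in(a,\tau)$ with $H(\sigma)<c/4$, and define
$$\varepsilon_n(\sigma)=\sup_{t\le\sigma}\big(|H_n-H|+|H_{0,n}-H_0|+|H_{2,n}-H_2|\big)(t),\qquad A_n(t)=\int_t^\sigma\frac{d(H_{2,n}-H_2)}{H}. \tag{A.7}$$
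By (W2) and (A.3), the hypotheses of Lemma B.2 hold with probability tending to one. That lemma gives
$$\sup_{t\le\sigma}|V_n(t)|\le C\Big\{r_n\varepsilon_n(\sigma)+r_nH(\sigma)|F_{L,n}(\sigma)-F_L(\sigma)|+r_n\int_a^\sigma(|A_n|\wedge1)\,dH_0\Big\}.$$
The first term is negligible by (W2), since $G$, $G_0$ and $G_2$ are continuous and vanish on $[0,a]$. The second converges in law to $H(\sigma)|G_3(\sigma)|$. By (A.5) this limit has mean at most $\sqrt{bH(\sigma)}$, so the second term is negligible too.

In the last integral only points $t>t_{00}$ count, and those with $H(t)\le\beta_n$ contribute at most $\beta_n$. Let therefore $t>t_{00}$ and $H(t)>\beta_n$. Up to a constant, $A_n(t)$ is the sum of the conditionally independent variables $W_iI\{t<Y_i\le\sigma,\delta_i=2\}/H(Y_i)$. Its conditional mean is at most $\int_t^\sigma d\nu_n/H$ in absolute value. Its conditional variance is at most
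$$w_n\int_t^\sigma\frac{dH_2+d\nu_n}{H^2}\le\frac{w_n}{H(t)}\Big(\log\frac1c+\frac{\beta_n}{H(t)}\Big)\le\frac{Cw_n}{H(t)} .$$
Thus $E_X|A_n(t)|\le\int_t^\sigma d\nu_n/H+C\sqrt{w_n/H(t)}$. Integrating with the help of (A.1), we obtain
$$E_X\int_a^\sigma(|A_n|\wedge1)\,dH_0\le2\beta_n+C\sqrt{w_nH(\sigma)} .$$
Now $r_n\beta_n=o_P(1)$, $r_n\sqrt{w_n}=O_P(1)$, and $H(\sigma)\to0$ as $\sigma\downarrow a$. By the conditional Markov inequality, the third term is negligible. This proves (A.6). $\square$

**Proof of Theorem 3.5.** We use the classical inversion argument [see Vervaat (1972)]. Choose $\tau>q(p_2)$ with $F_S(\tau)<1$. Then $F_T(\tau)>p_2$ and $\tau>t_{00}$, so $\Gamma_n:=r_n(F_{T,n}-F_T)\Rightarrow W$ on $[0,\tau]$.

By Lemma B.1, $F_{T,n}=F^{IP}_{T,n}$ is nondecreasing. With probability tending to one, $F_{T,n}(\tau)>p_2$. On this event both estimates equal $q_n(p)=\sup\{s:F_{T,n}(s)\le p\}$ for all $p\in[p_1,p_2]$.

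Since $F_T$ is strictly increasing near $[q(p_1),q(p_2)]$, we have $\sup_p|q_n-q|=o_P(1)$. The inequalities $F_{T,n}(q_n-)\le p=F_T(q)\le F_{T,n}(q_n)$ can be written as
$$\Gamma_n(q_n-)\le r_n\{F_T(q)-F_T(q_n)\}\le\Gamma_n(q_n).$$
As $W$ is continuous, both outer terms equal $\Gamma_n(q)+o_P(1)$ uniformly in $p$. The middle term equals $-r_n(q_n-q)\{f_T(q)+o_P(1)\}$, again uniformly. The assertion follows. $\square$

**Proof of Theorem 3.6.** We keep the martingale decomposition used by VD, but cut at a deterministic point instead of the extreme observation. The convergence (A.3) needs only (W2) and $H(\sigma)>0$, and it settles the case $t_{00}>a$. So let $t_{00}=a$ and fix $\sigma>a$. Put
$$k=1+\frac{\lambda+\|\nabla\lambda\|}{H},\qquad \kappa(\sigma)=\int_a^\sigma k\,dt,\qquad \lambda_n(t)=\frac{\sum_iW_iI\{Y_i\le t\}\lambda(t|X_i)}{H_n(t)} .$$
By (3.3), $\kappa(\sigma)\to0$ as $\sigma\downarrow a$. The expansion of $\lambda$ in (A.2) and (B1′) give
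$$\lambda+\lambda_n\le Ck\,(H\vee r_n^{-1})\qquad\text{on }(a,\infty). \tag{A.8}$$

Given the covariates and with time running backwards, the processes $I\{Y_i\ge t,\delta_i=2\}$ are independent counting processes with intensities $I\{Y_i\le t\}\lambda(t|X_i)$. Hence $dM_n-\lambda_n\,dt$ is a martingale differential, and its predictable variation has density at most $w_n\lambda_n/H_n$ [see Fleming and Harrington (1991), Theorem 1.3.1 and Chapter 2].

Choose $a_n$ with $H(a_n)=1/r_n$, so that $a_n\to a$. To the left of $a_n$, (A.8) gives
$$r_nM((a,a_n])+r_nE_XM_n((a,a_n])\le C\kappa(a_n)\to0 .$$
As in Step 3, $r_n\sup_{t\le\sigma}|H_n-H|$ is negligible. We may therefore restrict attention to the event that it is at most $1/2$, on which $H_n\ge H/2$ throughout $[a_n,\sigma]$. On this interval, (A.2) and (W1′) give, uniformly in $t$,
$$r_n|\lambda_n-\lambda|\le o_P(1)\|\nabla\lambda\|/H_n+Cr_nh^2\le o_P(1)\,k .$$
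The martingale agrees there with the integral of $I\{H_n\ge H/2\}(dM_n-\lambda_n\,dt)$. By (A.8), the predictable variation of this integral over $[a_n,\sigma]$ is at most $Cw_n\kappa(\sigma)$. Doob's inequality and the last two displays show that
$$r_n\sup_{a\le t\le\sigma}|(M_n-M)((t,\sigma])|\quad\text{is negligible.}$$

By (A.3) and the portmanteau theorem, the oscillation of $G_M$ on $(a,\sigma]$ tends to zero in probability as $\sigma\downarrow a$. Being monotone in $\sigma$, it does so almost surely, and $G_M$ extends continuously to $a$. Now (T2) gives the joint convergence for $M_n$, and (T1) gives it for $F_{L,n}$.

Finally, in either case, let $N(s)=I\{Y\le s,\delta=2\}$ for a single observation with $X=x$. By (W2), $G_M$ has the same covariance as the backward martingale $\sqrt b\int_t^\infty H^{-1}(dN-I\{Y\le s\}\lambda\,ds)$. That covariance is $b\int_{s\vee t}^\infty dM/H$. $\square$

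## B Auxiliary results: two deterministic inequalities

Both lemmas hold for every data set, with or without ties, and for all nonnegative weights that sum to one. By (2.3), $F_{L,n}$ is then nondecreasing and right continuous with values in $[0,1]$. It is positive wherever $H_n$ is, and
$$H_n\,dF_{L,n}=F_{L,n}\,dH_{2,n},\qquad\text{just as}\qquad H\,dF_L=F_L\,dH_2 . \tag{B.1}$$
We use the product rule $d(fg)=f\,dg+g_-\,df$, where $g_-(t)=g(t-)$.

**Lemma B.1.** *The jumps of $\Lambda_{T,n}$ lie in $[0,1]$, and $\Lambda_{T,n}(t)\le H_n(t)/D_n(t)$ whenever $D_n(t)>0$.*

**Proof.** Put $F_{S,n}=H_n/F_{L,n}$. The product rule for $H_n=F_{S,n}F_{L,n}$ and (B.1) give
$$F_{L,n}(s-)\,\Delta F_{S,n}(s)=\Delta H_n(s)-\Delta H_{2,n}(s)\ge\Delta H_{0,n}(s)\ge0 .$$
Before the first atom of $H_n$ we have $F_{S,n}=0$, and after it $F_{L,n}(s-)>0$. Hence $F_{S,n}$ increases from $0$ to $1$. Since $D_n=F_{L,n}(1-F_{S,n})$, it follows that
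$$0\le\Delta\Lambda_{T,n}(s)\le\frac{\Delta F_{S,n}(s)}{1-F_{S,n}(s-)}\le1 .$$
Summing over $s\le t$ gives $\Lambda_{T,n}(t)\le F_{S,n}(t)/(1-F_{S,n}(t))=H_n(t)/D_n(t)$. $\square$

**Lemma B.2.** *Assume (D3) and $c=F_L(a)>0$. Let $\sigma>a$ satisfy $H(\sigma)\vee H_n(\sigma)\le c/4$ and $F_{L,n}(\sigma)\ge\frac34F_L(\sigma)$. Let $\varepsilon=\varepsilon_n(\sigma)$ and $A=A_n$ be as in (A.7). Then, with $C$ depending only on $c$,*
$$\sup_{t\le\sigma}|\Lambda_{T,n}(t)-\Lambda_T(t)|\le C\Big\{\varepsilon+H(\sigma)|F_{L,n}(\sigma)-F_L(\sigma)|+\int_a^\sigma(|A|\wedge1)\,dH_0\Big\}.$$

**Proof.** *First stage.* On $[a,\sigma]$ the ratio $Q=F_{L,n}/F_L$ is at most $1/c$ and has variation at most $2/c$. Since $1/H$ is monotone, integration by parts gives $|A|\le2\varepsilon/H$ on $(a,\sigma]$. By (B.1),
$$H\,dQ=Q\,d(H_{2,n}-H_2)+\frac{H-H_n}{F_L}\,dF_{L,n}.$$
The first term on the right equals $-HQ\,dA$. The product rule therefore yields
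$$H\,d\{Q(1+A)\}=HA_-\,dQ+\frac{H-H_n}{F_L}\,dF_{L,n}=:d\rho ,$$
and the signed measure $\rho$ has total variation at most $5\varepsilon/c$ on $(a,\sigma]$. Divide by $H$, integrate over $(t,\sigma]$ and use $A(\sigma)=0$. For $a<t\le\sigma$ this gives
$$|Q(t)-Q(\sigma)|\le\frac{|A(t)|}{c}+\int_t^\sigma\frac{d|\rho|}{H}\le\frac{7\varepsilon}{cH(t)} . \tag{B.2}$$
Now $|F_{L,n}-F_L|\le|Q-1|\wedge1$. So the first inequality in (B.2) and (A.1) imply
$$\int_a^\sigma|F_{L,n}-F_L|\,dH_0\le\frac1c\Big\{H(\sigma)|F_{L,n}(\sigma)-F_L(\sigma)|+\int_a^\sigma(|A|\wedge1)\,dH_0+5\varepsilon\Big\}. \tag{B.3}$$

*Second stage.* Let $u=\inf\{t\ge a:F_{L,n}(t)\ge c/2\}$, so that $u\le\sigma$. Then $D_n\ge c/4$ on $[u,\sigma]$, while $D\ge3c/4$ on $[a,\sigma]$.

For $a<t<u$ we have $Q(t)<1/2$, whereas $Q(\sigma)\ge3/4$. Thus (B.2) gives $H(t)\le28\varepsilon/c$. Since $H$ is continuous and $H(a)=0$, we get $H(u)\le28\varepsilon/c$, also when $u=a$. By Lemma B.1,
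$$\Lambda_{T,n}(u)+\Lambda_T(u)\le\frac4c\{H_n(u)+H(u)\}\le C\varepsilon .$$
Both functions are nondecreasing, so this settles the range $t\le u$.

For $u<t\le\sigma$, the continuity of $H_0$ allows us to write
$$(\Lambda_{T,n}-\Lambda_T)((u,t])=\int_u^t\frac{(H_{0,n}-H_0)(ds)}{D_n(s-)}+\int_u^t\frac{D-D_n}{DD_n}\,dH_0 .$$
On $[u,\sigma]$ the function $1/D_n$ is at most $4/c$ and has variation at most $32/c^2$. By parts, the first integral is therefore at most $C\varepsilon$ in absolute value. The second is bounded by $C\varepsilon+C\int_a^\sigma|F_{L,n}-F_L|\,dH_0$, and (B.3) completes the proof. $\square$
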